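# Finite-Sample Inference from One and Two Trajectories of Quantile Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online inference for the quantile Bellman fixed point $\theta_m$ currently takes two forms. Random scaling uses only the trajectory of quantile temporal-difference learning (QTD) and is valid asymptotically. Betting confidence sequences are valid in finite samples but use the rewards themselves. We ask whether the trajectory alone can support the finite-sample guarantee, and we determine the optimal order of the interval length. For step sizes of order $t^{-a}$ with $a\in(1/2,1)$, it is $T^{-(2+a)/6}$ at a fixed time and $(\log\log T)^{1/3}T^{-(2+a)/6}$ under continuous monitoring. The upper bounds are attained by explicit intervals whose coverage holds for arbitrary reward distributions. The lower bounds hold for every nonzero contrast at every regular MDP. They imply that the worst-case coverage of random scaling tends to zero on every sup-norm neighborhood of the reward densities. We then show that the loss disappears if one multiplier-bootstrap copy of QTD is run on the same data. The two trajectories together give distribution-free intervals of length $T^{-1/2}$ and confidence sequences of length $\sqrt{\log\log T/T}$. All results cover synchronous, asynchronous and Markovian sampling.

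## 1 Introduction

Distributional reinforcement learning [1] treats the law of the discounted return as the object to be learned. QTD [8] represents this law by $m$ quantiles at each state, and its iterates converge to the fixed point $\theta_m$ of the quantile-projected Bellman operator [23]. Value-at-risk and related tail summaries of this representation are linear in $\theta_m$, so one wants confidence intervals for contrasts $\mathbf c^\top\theta_m$.

Cheng and Zhang [7] recently gave two constructions. The first applies random scaling to the QTD iterates. It has length $O_{\mathbb P}(T^{-1/2})$ and correct limiting coverage at each fixed MDP. The second tests the Bellman equation against the observed rewards, or against histograms of them. It has length $O(\sqrt{\log\log T/T})$ and covers at all times, without knowledge of any constant of the MDP. The two methods differ both in their input and in their guarantee, which raises a question: *how short can an interval with finite-sample coverage be if it is computed from the QTD trajectory?*

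In this paper, we show that the answer is polynomially larger than $T^{-1/2}$, although the average of the same trajectory has error $O_{\mathbb P}(T^{-1/2})$. We also show that a second trajectory, driven by the same data, closes the gap.

The intuition is as follows. QTD uses a reward only by comparing it with the current thresholds. These wander over a window of width $\sigma\asymp T^{-a/2}$, so they spend about $Tw/\sigma$ rounds within distance $w$ of their limits. A bump of width and height $w$ in a reward distribution function moves $\theta_m$ by order $w$, but leaves information of order only $Tw^3/\sigma$ in the trajectory. Two runs, however, receive different scores only when a reward falls between their thresholds. Their difference therefore measures increments of the distribution function with variance of order $\sigma$ rather than one.

Two difficulties stand between this intuition and a proof. Each QTD increment mixes many unknown distribution functions, and under generative sampling the trajectory need not reveal which successor state produced it. Moreover, the thresholds are generated by the algorithm, and their occupation must be controlled at scales far below that of the central limit theorem.

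### 1.1 Our Contributions

The table gives the lengths of intervals with finite-sample coverage, under the assumptions of [7] and a no-ties condition.

| Input | Fixed time | All times |
|---|---|---|
| Rewards or reward histograms [7] | | $\sqrt{\log\log T/T}$ |
| One trajectory (upper and lower bounds) | $T^{-(2+a)/6}$ | $(\log\log T)^{1/3}\,T^{-(2+a)/6}$ |
| Two coupled trajectories | $T^{-1/2}$ | $\sqrt{\log\log T/T}$ |

We first construct an explicit radius around a Polyak–Ruppert average. Theorem 3.1 shows that it is valid without any assumption on the MDP, and Theorem 3.2 bounds it when one trajectory is available.

We next add one bootstrap trajectory. Theorem 3.3 recovers the rate that [7] obtains from the rewards. The method needs no projection of an implicit region and, for a fixed MDP and $m$, stores $o(\sqrt T)$ numbers.

Finally, Theorems 3.4 and 3.5 show that the one-trajectory rates cannot be improved, including the power $1/3$ of the iterated logarithm. These bounds hold at each MDP satisfying our assumptions, with no exceptional set.

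### 1.2 Related Work

**Quantile Distributional Reinforcement Learning.** Rowland et al. [23] proved convergence of QTD, and Cheng, Peng and Zhang [6] studied model-based estimation of $\theta_m$. Cheng, Li, Peng and Zhang [5] bounded the last iterate of synchronous QTD in terms of constants of the MDP. The closest work is [7]. We adopt its model, and we reuse its maximal-coordinate comparison to pass from signs of the Bellman score to bounds on $\theta_m$.

**Inference from Stochastic Approximation.** Averaging [22], random scaling [17] and the online multiplier bootstrap [12] give asymptotic guarantees, as do the private quantile confidence sequences of [4]. Our second run is one replicate of the bootstrap in [12], used as a control variate. Bonnerjee and Ramdas [2] obtain finite-sample envelopes for iterative algorithms from structural assumptions supplied by the user, such as curvature or contraction. Such an assumption for QTD would require information about the unknown densities. The quantile intervals of [15, 18] avoid densities by returning to the observations.

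**Censored Data and Honest Confidence Intervals.** One comparison per observation gives current-status data, and two give interval censoring of case 2 [14]. Isotonic regression on a prescribed design window of width $n^{-g}$ has rate $n^{-(1+g)/3}$ [20, 24]. Formally setting $g=a/2$ gives our fixed-time exponent. Those results are limit theorems for one monotone function under a two-stage design, whereas we need finite-sample coverage and lower bounds for the design that QTD generates. We also draw on additive isotonic regression [21], honest bands under monotonicity [11], linear estimators with worst-case bias bounds [9], and Low's argument against adaptive intervals [19]. Our sequential lower bound uses the disjoint-events method of Farrell [13]; see also [10]. Local limit theorems for Robbins–Monro procedures are studied in [16]. We prove the occupation estimate needed here directly.

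Section 2 fixes the model, and Section 3 states the results. Section 4 derives them from five lemmas, which are proved in the appendices. Section 5 lists what remains open.

## 2 Preliminaries

### 2.1 Problem Setup

Consider an MDP $\mathcal M$ with finite state space $\mathcal S$, finitely many actions, discount $\gamma\in(0,1)$ and a fixed policy $\pi$. A transition from $s$ draws an action $\mathsf a\sim\pi(\cdot\mid s)$. Given $(s,\mathsf a)$, it then draws a reward $R$ and a successor $S'$ independently. Write $P^\pi(v\mid s)$ for the law of $S'$.

Fix $m\ge1$, and put $\tau_i=(2i-1)/(2m)$ and $d=|\mathcal S|m$. The target $\theta_m\in\mathbb R^{\mathcal S\times[m]}$ is the unique vector such that $\theta_m(s,i)$ is the left $\tau_i$-quantile of $R+\gamma\theta_m(S',J)$. Here the transition starts from $s$, and $J$ is independent and uniform on $[m]$.

We write coordinates as $x=(s,i)$ and $y=(v,j)$. The *thresholds* of a vector $\theta$ are $L_{xy}\theta=\theta_x-\gamma\theta_y$. The mean Bellman score is
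$$
h_x(\theta)=\sum_y g_{xy}(L_{xy}\theta)-\tau_i,\qquad g_{xy}(r)=\frac1m\,\mathbb P(R<r,\ S'=v\mid s).
\tag{1}
$$
Thus $h_x$ is an additive, nondecreasing function of its $d$ thresholds. The map $\theta\mapsto(L_{xy}\theta)_y$ is invertible, because $L_{xx}\theta=(1-\gamma)\theta_x$ and $\gamma>0$.

### 2.2 Quantile Temporal-Difference Learning

Let $I_{t,s}$ indicate that a transition $(R_{t,s},S'_{t,s})$ from $s$ is observed in round $t$. There are three sampling mechanisms:

- *Synchronous:* every state is sampled independently in every round. Put $\nu_s=1$.
- *Asynchronous:* one state is drawn independently from a positive distribution $\nu$.
- *Markovian:* the states follow $P^\pi$, and $\nu$ is the stationary distribution.

Define the score
$$
Z_{t,x}(\theta)=I_{t,s}\Big[\frac1m\sum_{j=1}^m\mathbf 1\{R_{t,s}+\gamma\theta(S'_{t,s},j)<\theta_x\}-\tau_i\Big].
$$
Take $\alpha_t=\alpha_0(t+1)^{-a}$ with $a\in(1/2,1)$. From fixed initial values, QTD and its bootstrap copy are
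$$
\begin{aligned}
\theta^{(t)}&=\theta^{(t-1)}-\alpha_{t-1}Y_t,& Y_t&=Z_t(\theta^{(t-1)}),\\
\tilde\theta^{(t)}&=\tilde\theta^{(t-1)}-\alpha_{t-1}\omega_t\tilde Y_t,&\tilde Y_t&=Z_t(\tilde\theta^{(t-1)}).
\end{aligned}
$$
The multipliers $\omega_t$ are known, i.i.d. uniform on $\{1/2,3/2\}$, and independent of the data. Write $\bar\theta_T=T^{-1}\sum_{t=1}^T\theta^{(t)}$.

The trajectories determine $Y_t$ and $\tilde Y_t$. They also determine $I_{t,s}$, since $|Y_{t,x}|\ge1/(2m)$ when $I_{t,s}=1$.

Let $\mathscr F_t$ contain all data and multipliers through round $t$, and let $\mathscr G_t=\mathscr F_{t-1}\vee\sigma(I_{t,s}:s\in\mathcal S)$. Then $\mathbb E[Z_{t,x}(\theta)\mid\mathscr G_t]=I_{t,s}h_x(\theta)$.

### 2.3 Main Assumptions

The first three assumptions are those of [7].

**Assumption 1.** Each reward law is supported on $[0,1]$ and has a density that is Lipschitz on $[0,1]$ and positive on $(0,1)$.

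**Assumption 2.** If $P^\pi(v\mid s)>0$, then $L_{xy}\theta_m\notin\{0,1\}$ for all $x=(s,i)$ and $y=(v,j)$.

**Assumption 3.** Under Markovian sampling, $P^\pi$ is irreducible and aperiodic.

Let $\mathcal T_x=\{L_{xy}\theta_m:P^\pi(v\mid s)>0\}\cap(0,1)$. This set is nonempty, since otherwise the distribution function defining $\theta_m(s,i)$ would be constant near its left quantile. We add one condition.

**Assumption 4.** Each $\mathcal T_{(s,i)}$ contains a point that belongs to no $\mathcal T_{(s,i')}$ with $i'\ne i$.

This is automatic for $m=1$, and it holds whenever different coordinates of a state have no threshold in common. We call an MDP *regular* if it satisfies Assumptions 1–4.

We use the following facts from [7, Section 4.1]. The function $h$ vanishes at $\theta_m$ and has a Lipschitz derivative nearby. With $G=\nabla h(\theta_m)$ and $D_\nu=\operatorname{diag}(\nu_s)_{(s,i)}$, every eigenvalue of $D_\nu G$ has positive real part. Finally, there are $\kappa,r_\star>0$ such that, for $\rho\ge0$ and either sign,
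$$
\pm L_{xy}(\theta-\theta_m)\ge\rho\ \text{ for all }y\quad\Longrightarrow\quad\pm h_x(\theta)\ge\kappa\min\{\rho,r_\star\}.
\tag{2}
$$

Let $\Gamma$ be the block-diagonal covariance matrix of $Z_t(\theta_m)$ under synchronous sampling. Assumption 4 makes it positive definite. Indeed, if $u_i\ne0$, then for some successor the step function $R\mapsto\sum_{i'}u_{i'}Z_{t,(s,i')}(\theta_m)$ jumps at the unshared point of $\mathcal T_{(s,i)}$.

Under all three mechanisms we also have
$$
|\mathbb E[I_{t+k,s}\mid\mathscr F_t]-\nu_s|\le Ce^{-ck},\qquad k\ge1.
\tag{3}
$$
Here and below, $c,C>0$ may depend on the MDP, the policy, $m$, the sampling mechanism, the step sizes and the initial values.

## 3 Main Results

Section 3.1 constructs the intervals, and Section 3.2 bounds their lengths. Section 3.3 gives the lower bounds for one trajectory.

### 3.1 Distribution-Free Intervals from QTD Trajectories

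Fix a horizon $T\ge3$, an error level $\delta\in(0,1)$ and the number of runs $q\in\{1,2\}$. Put $\hat\theta=\bar\theta_{\lfloor T/3\rfloor}$, $\sigma=\sqrt{\alpha_T}$ and $\ell=\log(8d^2/\delta)$. Choose
$$
\begin{aligned}
q=1:&\quad w=(\ell\sigma/T)^{1/3},&&\lambda=\min\{1/2,\,w\},\\
q=2:&\quad w=(\ell/T)^{1/2},&&\lambda=\min\{1/2,\,w/\sigma\},
\end{aligned}
\tag{4}
$$
and let $K=\lceil\sigma/w\rceil$. We will certify the signs of
$$
H_{x,k}=h_x\Big(\hat\theta+\frac{kw}{1-\gamma}\mathbf 1\Big),
$$
the score obtained by shifting every threshold of $\hat\theta$ by $kw$. The construction is carried out for each $x=(s,i)$, and we often suppress $x$.

**Bins.** A *factor* is a pair $f=(1,y)$ or, when $q=2$, a pair $f=(2,y)$. Put
$$
k_t(1,y)=\big\lfloor L_{xy}(\theta^{(t-1)}-\hat\theta)/w\big\rfloor,
$$
and define $k_t(2,y)$ in the same way from $\tilde\theta^{(t-1)}$. Among the rounds $t\in(T/2,T]$ with $I_{t,s}=1$, define three sets:

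- $\mathcal U$ contains those with $k_t(f)\in[-K,K)$ for all $f$;
- $\mathcal U^+$ contains those with $k_t(1,y)\in[K,2K)$ for all $y$;
- $\mathcal U^-$ contains those with $k_t(1,y)\in[-2K,-K)$ for all $y$.

Let $\bar Y$ and $\bar Y^\pm$ be the averages of $Y_{t,x}$ over these sets. The response is $X_t=Y_{t,x}$ if $q=1$, and $X_t=Y_{t,x}-\tilde Y_{t,x}$ if $q=2$.

For $-K\le k<K$, the *bin* $(f,k)$ is $\{t\in\mathcal U:k_t(f)=k\}$. Let $n_{f,k}$ be its size and $S_{f,k}$ the sum of $X_t^2$ over it. Put $n_{\max}=\max n_{f,k}$ and $S=\sum_{\mathcal U}X_t^2$. Let $\phi_t$ be the $0$–$1$ vector recording the bins that contain $t$, and put $\mathbf A=\sum_{\mathcal U}\phi_t\phi_t^\top$.

**Weights.** Fix $k\in[-K,K)$. Let $\mathbf e_k$ be the indicator vector of the $d$ bins $((1,y),k)$. Let $\bar\phi$ be the average of $\phi_t$ over $\mathcal U$, with its second-run entries set to zero. Define
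$$
W_t^0=\sum_y\frac{\mathbf 1\{k_t(1,y)=k\}}{n_{(1,y),k}},\qquad W_t=W_t^0+\phi_t^\top\mathbf u,
$$
where $\mathbf u$ is the solution of least Euclidean norm of the linear system
$$
\sum_{t\in\mathcal U}W_t\phi_t=\mathbf e_k-(q-1)\bar\phi.
\tag{5}
$$
The estimate and its error bound are
$$
\hat h_{x,k}=\sum_{t\in\mathcal U}W_tX_t+(q-1)\bar Y,
$$
$$
\begin{aligned}
\operatorname{err}_{x,k}={}&\sum_y\frac{\lambda S_{(1,y),k}+\{\ell+2\log(1+|k|)\}/\lambda}{n_{(1,y),k}}+(q-1)\frac{\sqrt{T\ell}}{|\mathcal U|}\\
&+qd\,\|\mathbf u\|_\infty\Big(\lambda S+\frac{\ell+2K}{\lambda}+q\,\hat O\,n_{\max}\Big),
\end{aligned}
\tag{6}
$$
where $\hat O=\bar Y^+-\bar Y^-+\sqrt{T\ell}\,(|\mathcal U^+|^{-1}+|\mathcal U^-|^{-1})$. If a denominator vanishes or (5) has no solution, set $\hat h_{x,k}=0$ and $\operatorname{err}_{x,k}=\infty$.

For $q=1$, the estimate is an additive least-squares fit to the binned increments. For $q=2$, it is a plain average corrected by differences between the two runs.

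**Intervals.** Call $k\in\{1,\dots,K-1\}$ *accepted* if
$$
\hat h_{x,k}>\operatorname{err}_{x,k}\quad\text{and}\quad\hat h_{x,-k}<-\operatorname{err}_{x,-k}\qquad\text{for all }x.
$$
Let $\operatorname{rad}_T(\delta)=(k+1)w/(1-\gamma)$ for the smallest accepted $k$, and let it be infinite if none is accepted. The fixed-time interval is
$$
\operatorname{CI}_T(\delta)=\big[\mathbf c^\top\hat\theta\pm\|\mathbf c\|_1\operatorname{rad}_T(\delta)\big].
$$
The confidence sequence is $\operatorname{CS}_t=\mathbb R$ for $t<4$, and
$$
\operatorname{CS}_t=\operatorname{CI}_{2^{j+1}}\Big(\frac{\delta}{j(j+1)}\Big)\qquad\text{for }2^{j+1}\le t<2^{j+2},\ j\ge1.
$$

**Theorem 3.1.** *Let $q\in\{1,2\}$. For arbitrary reward distributions, and without Assumptions 1–4,*
$$
\mathbb P\big(\|\hat\theta-\theta_m\|_\infty\le\operatorname{rad}_T(\delta)\big)\ge1-\delta,\qquad
\mathbb P\big(\mathbf c^\top\theta_m\in\operatorname{CS}_t\text{ for all }t\text{ and }\mathbf c\big)\ge1-\delta.
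$$

All quantities can be computed from $\mathbf A$ and running sums. The method is therefore online and stores $O(d^3K^2)$ numbers. Here $K^2=O(T^{2(1-a)/3})$ for one run and $K^2=O(T^{1-a})$ for two.

### 3.2 Interval Lengths for One and Two Trajectories

**Theorem 3.2.** *Suppose the MDP is regular and $q=1$. For fixed $\delta$, we have $\operatorname{rad}_T(\delta)=O_{\mathbb P}(T^{-(2+a)/6})$. Moreover, almost surely, for all sufficiently large $t$ and all $\mathbf c$,*
$$
\operatorname{length}(\operatorname{CS}_t)\le C\|\mathbf c\|_1(\log\log t)^{1/3}\,t^{-(2+a)/6}.
$$

**Theorem 3.3.** *Suppose the MDP is regular and $q=2$. For fixed $\delta$, we have $\operatorname{rad}_T(\delta)=O_{\mathbb P}(T^{-1/2})$. Moreover, almost surely, for all sufficiently large $t$ and all $\mathbf c$,*
$$
\operatorname{length}(\operatorname{CS}_t)\le C\|\mathbf c\|_1\sqrt{\frac{\log\log t}{t}}.
$$

Both proofs use Assumption 4 only through the nonsingularity of $\Gamma$. The last rate is the one that Cheng and Zhang [7, Section 3.5] show to be classwise optimal even when all observations are retained.

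### 3.3 Optimality of the One-Trajectory Rates

A *trajectory rule* returns an interval $J_t$ from $\theta^{(0)},\dots,\theta^{(t)}$ and independent randomization. We also allow it to see every state, action and successor through round $t$.

Fix a regular MDP $\mathcal M$. For $\beta\in[0,1]$, let $\mathfrak N_\beta(\varepsilon)$ contain the regular MDPs obtained by changing only the reward densities of $\mathcal M$, each by a function of $\beta$-Hölder norm at most $\varepsilon$. For $\beta=0$ we use the sup norm. The rule may depend on $\mathcal M$, $\beta$ and $\varepsilon$.

**Theorem 3.4.** *For every $\mathbf c\ne0$, $\beta\in[0,1]$ and $\varepsilon>0$, there is $c_0>0$ such that, for all sufficiently large $T$, every trajectory rule satisfies*
$$
\inf_{\mathcal M'\in\mathfrak N_\beta(\varepsilon)}\mathbb P_{\mathcal M'}\big(\mathbf c^\top\theta_m(\mathcal M')\in J_T\big)
\le\mathbb P_{\mathcal M}\Big(\operatorname{length}(J_T)\ge c_0T^{-\frac{(2+a)(1+\beta)}{6+4\beta}}\Big)+\varepsilon.
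$$

**Theorem 3.5.** *For every $\mathbf c\ne0$ and $\varepsilon>0$, there is $c_0>0$ with the following property. If a trajectory rule has simultaneous coverage at least $1-\delta$ at every MDP in $\mathfrak N_0(\varepsilon)$, then*
$$
\mathbb P_{\mathcal M}\Big(\limsup_{t\to\infty}\frac{\operatorname{length}(J_t)}{(\log\log t)^{1/3}\,t^{-(2+a)/6}}\ge c_0\Big)\ge1-\delta.
$$

Theorem 3.4 with $\beta=0$ and Theorem 3.5 match the two parts of Theorem 3.2. The exponent in Theorem 3.4 is below $1/2$ exactly when $a(1+\beta)<1$, which gives the following consequence.

**Corollary 3.1.** *Suppose $a(1+\beta)<1$, as is always the case for $\beta=0$. If a trajectory rule has length $O_{\mathbb P}(T^{-1/2})$ at $\mathcal M$, then its worst-case coverage over every $\mathfrak N_\beta(\varepsilon)$ tends to zero. This applies to the random-scaling interval of [7].*

This does not contradict [7], whose coverage statement for random scaling concerns a fixed MDP. For $\beta<1$, our alternatives have Lipschitz constants that grow with $T$. The analysis of averaging in [22] assumes $a(1+\beta)>1$ when the mean field has a $\beta$-Hölder derivative. When $a(1+\beta)<1$, the corollary shows that no other processing of the trajectory gives uniformly valid root-$T$ intervals either.

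## 4 Proof Outlines

A quantity is *negligible* if the expectation of its absolute value is $O(T^{-k})$ for every $k$, uniformly in the other indices. We denote such quantities by $\operatorname{negl}$. Negligibility is preserved by conditional expectations and by sums of polynomially many terms. An event holds *with overwhelming probability* if its complement has negligible probability. The notation $\tilde O$ hides powers of $\log T$. The MDP is regular except in Section 4.1 and Appendix A.1.

### 4.1 Finite-Sample Coverage

**Lemma 4.1.** *Run the construction with any deterministic $w>0$, integer $K\ge1$, $\lambda\in(0,1/2]$ and $\ell\ge\log8$. With probability at least $1-8d^2e^{-\ell}$, for all $x$ and $k$,*
$$
H_{x,k}-\operatorname{err}_{x,k}\le\hat h_{x,k}\le H_{x,k+1}+\operatorname{err}_{x,k},
\tag{7}
$$
*and, whenever $\mathcal U^\pm$ are nonempty,*
$$
\hat O\le H_{x,2K}-H_{x,-2K}+2\sqrt{T\ell}\,(|\mathcal U^+|^{-1}+|\mathcal U^-|^{-1}).
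\tag{8}
$$

To prove Theorem 3.1, work on this event and let $k$ be accepted. Put $\theta^\pm=\hat\theta\pm(k+1)w\mathbf 1/(1-\gamma)$. By (7) and monotonicity, $h(\theta^-)<0<h(\theta^+)$ in every coordinate.

The definition of a quantile gives $h(\theta_m)\le0\le h(\theta_m+\rho\mathbf 1)$ for every $\rho>0$, even if the rewards have atoms. If $\theta_m-\theta^+$ had a positive maximum at $x$, then $L_{xy}\theta_m\ge L_{xy}\theta^+$ for all $y$, which would force $h_x(\theta_m)>0$. If $\theta^--\theta_m$ had a positive maximum $\rho$ at $x$, then $L_{xy}\theta^-\ge L_{xy}(\theta_m+\rho\mathbf 1)$ for all $y$, which would force $h_x(\theta^-)\ge0$.

Hence $\theta^-\le\theta_m\le\theta^+$. A union bound over the dyadic horizons gives simultaneous coverage. ∎

### 4.2 Interval Lengths

Write $\Delta_t=(\theta^{(t)}-\theta_m,\tilde\theta^{(t)}-\theta_m)\in\mathbb R^{2d}$. We analyze this pair even when only its first component is observed. Put
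$$
M=\begin{pmatrix}1&0\\0&1\end{pmatrix}\otimes D_\nu G,\qquad
\Omega=\begin{pmatrix}1&1\\1&5/4\end{pmatrix}\otimes D_\nu\Gamma,\qquad
\Sigma=\int_0^\infty e^{-rM}\Omega e^{-rM^\top}dr.
$$
Both $\Omega$ and $\Sigma$ are positive definite.

**Lemma 4.2.** *With overwhelming probability, $\|\Delta_t\|\le\sqrt{\alpha_t}\log T$ for all $t\le T$. Moreover, for every $\ell\ge1$,*
$$
\mathbb P\big(\|\bar\theta_T-\theta_m\|_\infty>C\sqrt{\ell/T}\big)\le e^{-\ell}+\operatorname{negl}.
$$

The next lemma counts visits to thin boxes. It is used for both the upper and the lower bounds.

**Lemma 4.3.** *Fix $s\in\mathcal S$, an invertible matrix $L$, and $p\in\{0,1,2\}$. Let $T^{-1/2}\le w\le\sigma$. Let $B$ be an $\mathscr F_{\lfloor T/3\rfloor}$-measurable product of $2d$ possibly unbounded intervals, at least $p$ of which have length at most $w$. With overwhelming probability,*
$$
\Big|\sum_{T/2<t\le T}\Big[I_{t,s}\mathbf 1\{L\Delta_{t-1}\in B\}-\nu_s\,\mathsf N(0,\alpha_tL\Sigma L^\top)(B)\Big]\Big|\le\frac{T(w/\sigma)^p}{\log T}.
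$$

**Lemma 4.4.** *Use the parameters (4), with $\delta\in[1/T,1)$. With overwhelming probability, for all coordinates and bins,*
$$
|\mathcal U|,|\mathcal U^\pm|\ge cT,\qquad \frac{cT}K\le n_{f,k}\le\frac{CT}K,\qquad\|\mathbf u\|_\infty\le\frac CT,\qquad\lambda S_{f,k}\le\frac{CwT}K.
$$

We now prove Theorems 3.2 and 3.3. For $\delta\ge1/T$ and large $T$, the choices (4) give
$$
\sqrt{\ell/T}\le w,\qquad\sigma\le Kw\le2\sigma,\qquad\frac{\ell K}{\lambda T}\le Cw.
\tag{9}
$$
For $q=2$, the last ratio is at most $2\sigma^2$, which is $O(w)$ because $a>1/2$.

Fix $z\ge1$. Apply Lemma 4.1 with $z\ell$ in place of $\ell$, keeping $w,K,\lambda$ unchanged. This leaves $\hat h$ unchanged and enlarges the error bound to some $\operatorname{err}'\ge\operatorname{err}$. Apply Lemma 4.2 with $z\ell$ as well. Together with Lemma 4.4, these conclusions fail with probability at most $2\delta^z+\operatorname{negl}$.

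On the remaining event, $\|\hat\theta-\theta_m\|_\infty\le C_zw$. Since $h$ is Lipschitz, (8) bounds the enlarged $\hat O$ by $C_z\sigma$. Substituting Lemma 4.4 and (9) into (6) gives $\operatorname{err}'_{x,k}\le C_zw\log(2+|k|)$. By (2) and (7), for fixed $k>2C_z$ and large $T$,
$$
\hat h_{x,k}-\operatorname{err}_{x,k}\ge\kappa(k-2C_z)w-2C_zw\log(2+k).
$$
The right side is positive for a sufficiently large constant $k$. The same argument handles $-k$. Since $K\to\infty$, this $k$ is accepted, so
$$
\mathbb P\big(\operatorname{rad}_T(\delta)>C_z'w\big)\le2\delta^z+\operatorname{negl}.
\tag{10}
$$
For fixed $\delta$, letting $z$ grow proves the $O_{\mathbb P}$ statements.

For the confidence sequence, use (10) with $z=1$, $T=2^{j+1}$ and level $\delta/(j(j+1))$. The probabilities are summable, and $\ell\sim2\log\log T$. The Borel–Cantelli lemma completes the proof. ∎

### 4.3 Lower Bounds

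Write $\mathbb P$ for the law under $\mathcal M$. A *trajectory event at horizon $T$* is an event determined by the inputs of a trajectory rule at time $T$.

**Lemma 4.5.** *Fix $\mathbf c\ne0$. There are $w_0,\varepsilon_0,C_1>0$, a constant $\kappa_{\mathbf c}\ne0$, and regular MDPs $\mathcal M_{w,\varrho}$, for $0<w\le w_0$ and $0<\varrho\le\varepsilon_0w$, with the following properties.*

1. *$\mathcal M_{w,\varrho}\in\mathfrak N_\beta(C\varrho/w^{1+\beta})$ for every $\beta\in[0,1]$.*
2. *$\mathbf c^\top\theta_m(\mathcal M_{w,\varrho})=\mathbf c^\top\theta_m+\kappa_{\mathbf c}\varrho+O(\varrho^2)$.*
3. *If $T^{-1/2}\le w\le T^{-1/4}$ and $\mathcal J:=C_1\varrho^2wT^{1+a/2}\le\log T$, then every trajectory event $E$ at horizon $T$ satisfies*
$$
|\mathbb P_{w,\varrho}(E)-\mathbb P(E)|\le\sqrt{(e^{\mathcal J}-1)\,\mathbb P(E)}+o(1).
\tag{11}
$$

*The remainder terms are uniform in $w$, $\varrho$ and $E$.*

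To prove Theorem 3.4, take $w=T^{-(2+a)/(6+4\beta)}$ and an integer $N\ge3/\varepsilon$. Use the amplitudes $\varrho_j=j\varepsilon_1w^{1+\beta}/N$ for $1\le j\le N$. Each has $\mathcal J\le C_1\varepsilon_1^2$. For small $\varepsilon_1$, all these MDPs lie in $\mathfrak N_\beta(\varepsilon)$, and the right side of (11) is eventually at most $2\varepsilon/3$.

For large $T$, their targets are separated by at least $c_0w^{1+\beta}$, where $c_0=|\kappa_{\mathbf c}|\varepsilon_1/(2N)$. A shorter interval contains at most one of them. By (11), the average of the $N$ coverage probabilities is therefore at most
$$
\mathbb P\big(\operatorname{length}(J_T)\ge c_0w^{1+\beta}\big)+\frac1N+\frac{2\varepsilon}3.
$$
This proves Theorem 3.4. Corollary 3.1 follows by applying it to arbitrarily small neighborhoods. ∎

To prove Theorem 3.5, put
$$
T_k=\lceil e^{k^2}\rceil,\qquad w_k=(\log\log T_k)^{1/3}T_k^{-(2+a)/6},\qquad\varrho_k=\varepsilon_1w_k.
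$$
For large $k$, let $\mathbb P_k$ and $\vartheta_k$ be the law and the target under $\mathcal M_{w_k,\varrho_k}$. Choose $\varepsilon_1$ small enough that these MDPs lie in $\mathfrak N_0(\varepsilon)$ and that $\mathcal J\le\log k$ at horizon $T_k$. Since $\log T_k/\log T_{k-1}\to1$, the bound (11) also applies to $\mathbb P_k$ at horizon $T_{k-1}$. There $\mathcal J\to0$.

Let $E_k=\{\vartheta_k\in J_t\text{ for all }t\le T_k\}$, so that $\mathbb P_k(E_k)\ge1-\delta$. Suppose that $\mathbb P(\bigcup_{k\ge k_0}E_k)<1-\delta$ for some $k_0$, and put $F_k=E_k\setminus\bigcup_{k_0\le j<k}E_j$.

Applying (11) at horizon $T_{k-1}$ to the removed union shows that $\liminf_k\mathbb P_k(F_k)>0$. Applying it to $F_k$ at horizon $T_k$ then gives $\mathbb P(F_k)\ge c/k$ for all large $k$. This is impossible, because the $F_k$ are disjoint.

Hence, with $\mathbb P$-probability at least $1-\delta$, infinitely many $E_k$ occur. On that event, the closure of every $J_t$ contains $\lim_k\vartheta_k=\mathbf c^\top\theta_m$. For infinitely many $k$, the interval $J_{T_k}$ also contains $\vartheta_k$, so its length is at least $|\kappa_{\mathbf c}|\varepsilon_1w_k/2$. ∎

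## 5 Conclusions

One QTD trajectory estimates $\theta_m$ at rate $T^{-1/2}$, but it can certify an error of order no smaller than $T^{-(2+a)/6}$. Continuous monitoring adds the factor $(\log\log T)^{1/3}$. The iterated-logarithm guarantee of [7] is therefore unattainable from the input used by random scaling. One bootstrap copy supplies the missing information.

Our results concern rates for a fixed MDP and a fixed $m$. The constants in (6) are not optimized, and we have not evaluated the procedure numerically. We have not determined the sharp constants or the optimal length when Assumption 4 fails. For $\beta>0$, we prove the lower bound of Theorem 3.4 without a matching upper bound.

## A Proofs of Supporting Results in Section 4

### A.1 Proof of Lemma 4.1

Fix $x$, and put $\xi_t=X_t-\mathbb E[X_t\mid\mathscr G_t]$. Let $\xi_{f,k}$ be the sum of $\xi_t$ over the bin $(f,k)$. Membership of round $t$ in any bin, or in $\mathcal U^\pm$, is $\mathscr G_t$-measurable.

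**Step 1: Noise.** We have $|X_t|\le1$, and $e^{u-u^2}\le1+u$ for $|u|\le1/2$. Hence, for $\mathscr G_t$-measurable $\epsilon_t\in\{-1,0,1\}$,
$$
\mathbb E\big[\exp(\lambda\epsilon_t\xi_t-\lambda^2\epsilon_t^2X_t^2)\mid\mathscr G_t\big]\le1.
$$
It follows that $\sum\epsilon_t\xi_t\le\lambda\sum\epsilon_t^2X_t^2+z/\lambda$ except with probability at most $e^{-z}$.

Apply this to both signs of each first-run bin, and to all $2^{2K}$ sign patterns on the bins of each factor. We obtain
$$
|\xi_{(1,y),k}|\le\lambda S_{(1,y),k}+\frac{\ell+2\log(1+|k|)}{\lambda},\qquad\sum_k|\xi_{f,k}|\le\lambda S+\frac{\ell+2K}{\lambda}.
$$
The two families of inequalities fail with probabilities at most $5de^{-\ell}$ and $2de^{-\ell}$.

By the Azuma–Hoeffding inequality, the sums of $Y_{t,x}-h_x(\theta^{(t-1)})$ over $\mathcal U$ and $\mathcal U^\pm$ are all at most $\sqrt{T\ell}$ in absolute value, except with probability $6e^{-2\ell}\le e^{-\ell}$. Summing over $x$, the total failure probability is at most $8d^2e^{-\ell}$.

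Work on the remaining event, and assume that $\operatorname{err}_{x,k}$ is finite. Since
$$
\sum_{\mathcal U}W_t\xi_t=\sum_y\frac{\xi_{(1,y),k}}{n_{(1,y),k}}+\sum_{f,k'}u_{f,k'}\xi_{f,k'},
$$
the terms of (6) not involving $\hat O$ bound the distance from $\hat h_{x,k}$ to
$$
h^\circ=\sum_{\mathcal U}\Big(W_t+\frac{q-1}{|\mathcal U|}\Big)h_x(\theta^{(t-1)})-(q-1)\sum_{\mathcal U}W_t\,h_x(\tilde\theta^{(t-1)}).
$$

**Step 2: Bias.** Put $\Upsilon=qd\|\mathbf u\|_\infty n_{\max}$, and note that $W_t\ge-qd\|\mathbf u\|_\infty$. By (5), the coefficients in the first sum of $h^\circ$ add up to $\mathbf 1\{k'=k\}$ on each bin $((1,y),k')$. Their negative parts add up to at most $\Upsilon$. The coefficients in the second sum add up to zero on each bin $((2,y),k')$, so their positive and negative parts each add up to at most $\Upsilon$.

Write $g_y(k')=g_{xy}(L_{xy}\hat\theta+k'w)$. On a bin with index $k'$, the corresponding summand of (1) lies in $[g_y(k'),g_y(k'+1)]$. Summing over bins and factors gives
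$$
H_{x,k}-q\Upsilon O\le h^\circ\le H_{x,k+1}+q\Upsilon O,
$$
where $O=\sum_y\{g_y(K)-g_y(-K)\}=H_{x,K}-H_{x,-K}$.

Finally, $h_x(\theta^{(t-1)})$ lies in $[H_{x,K},H_{x,2K}]$ on $\mathcal U^+$, and in $[H_{x,-2K},H_{x,-K}]$ on $\mathcal U^-$. The Azuma–Hoeffding bounds of Step 1 therefore give (8) and $O\le\hat O$. This proves (7). ∎

### A.2 Proof of Lemma 4.2

The first assertion follows from Lemma B.1, Markov's inequality and a union bound. Work on that event, and put $e_t=\theta^{(t)}-\theta_m$. Since $Y_t=(e_{t-1}-e_t)/\alpha_{t-1}$, summation by parts gives $\sum_{t\le T}Y_t=\tilde O(T^{a/2})$.

The differences $Y_{t,x}-I_{t,s}h_x(\theta^{(t-1)})$ are bounded martingale differences. By (3), the process $\chi_t=\sum_{k\ge1}\mathbb E[I_{t+k,s}-\nu_s\mid\mathscr F_t]$ is bounded, and $I_{t,s}-\nu_s+\chi_t-\chi_{t-1}$ is also a bounded martingale difference. Since $h$ is Lipschitz, a second summation by parts gives
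$$
\sum_{t\le T}(\chi_{t-1}-\chi_t)h_x(\theta^{(t-1)})=O(T^{1-a}).
$$
Also $h(\theta^{(t)})=Ge_t+O(\|e_t\|^2)$. Combining these facts, $D_\nu G\sum_{t=1}^Te_t$ equals a martingale with bounded increments plus $\tilde O(T^{a/2}+T^{1-a})$. This remainder is $o(\sqrt T)$, and the Azuma–Hoeffding inequality finishes the proof. ∎

### A.3 Proof of Lemma 4.3

Put $\eta=w/\sigma$ and
$$
\epsilon=\tfrac15\min\{a-\tfrac12,\,1-a\},\qquad b=\lceil T^\epsilon\rceil,\qquad n=\lceil\sigma^{-2}\log^2T\rceil,\qquad\eta_0=T^{3\epsilon}\sigma.
\tag{12}
$$
Then $b^2\sigma/\eta_0$, $\eta_0/\eta$ and $n/T$ are all $O(T^{-\epsilon})$, and $b\le n\eta^2$ for large $T$. Let $E_t=\{I_{t,s}=1,\ L\Delta_{t-1}\in B\}$.

**Step 1: Conditional probabilities.** Take $T/3\le u<t\le\min\{T,u+2n\}$. We use the notation of Lemma B.2, with $J=\max\{0,\lfloor(t-u)/b\rfloor-1\}$ and $k=u+Jb$. Since $t-k<2b$, we have $\|\mathbf z_{t-1}-\mathbf z_k\|\le\eta_0$ for large $T$.

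Let $A=\{\mathbf z:\sqrt{\alpha_t}L\mathbf z\in B\}$. Define $A^+$ and $A^-$ by moving every face of $B$ outward or inward by $C\sigma\eta_0\log T$. Up to negligible terms,
$$
\mathbb P(\mathbf z_k+\eta_0\zeta_0\in A^-\mid\mathscr F_k)\le\mathbf 1\{L\Delta_{t-1}\in B\}\le\mathbb P(\mathbf z_k+\eta_0\zeta_0\in A^+\mid\mathscr F_k).
\tag{13}
$$
The set $A^+$ confines $p$ independent linear forms to intervals of length $O(\eta)$. Lemma B.2 therefore gives
$$
\mathbb P(E_t\mid\mathscr F_u)\le C\min\{1,(\eta/v_r)^p\}+\operatorname{negl}.
$$
Here $r\ge(t-u-2b)\sigma^2$. Comparing the sum with an integral, and using $p\le2$, we get
$$
\sum_{u<t\le(u+n)\wedge T}\mathbb P(E_t\mid\mathscr F_u)\le Cb+C\sigma^{-2}\eta^p\log^2T+\operatorname{negl}\le Cn\eta^p+\operatorname{negl}.
\tag{14}
$$

Now suppose that $t-u\ge n$. Then $t-k\ge b$, so (3) gives $\mathbb E[I_{t,s}\mid\mathscr F_k]=\nu_s+\operatorname{negl}$. Also $r\ge c\log^2T$. The Gaussian law in Lemma B.2 is thus within negligible total variation of the law of $\zeta+\eta_0\zeta_0$, where $\zeta\sim\mathsf N(0,\Sigma)$ is independent of $\zeta_0$.

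We have $\mathsf N(0,\Sigma)(A)=O(\eta^p)$. A layer of thickness $\tilde O(\eta_0)$ around the boundary of $A$ has measure $\tilde O(\eta^{p-1}\eta_0)$. Multiplying (13) by $I_{t,s}$ and conditioning therefore yields
$$
\mathbb P(E_t\mid\mathscr F_u)=\nu_s\,\mathsf N(0,\Sigma)(A)+\tilde O(T^{-\epsilon}\eta^p)+\operatorname{negl}.
\tag{15}
$$

**Step 2: Concentration.** Put $u_j=\lfloor T/2\rfloor+jn$. For $j\ge0$, let $N_j$ count the events $E_t$ with $u_j<t\le u_{j+1}\wedge T$.

We first bound $N_j$ by Khas'minskii's argument. Take $\mu=\lceil C'n\eta^p\rceil$ with $C'$ large. Stop counting at the first $u\ge u_0$ at which the left side of (14) exceeds $\mu$. With overwhelming probability this never happens. From any earlier stopping time in a stretch, the conditional probability of $2\mu$ further visits in that stretch is at most $1/2$. Iterating shows that $N_j\le2\mu\lceil\log^2T\rceil$ with overwhelming probability.

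Let $N_j'$ be $N_j$ truncated at this level. The variables $N_j'-\mathbb E[N_j'\mid\mathscr F_{u_{j-1}}]$ are martingale differences along even $j$, and also along odd $j$. By the Azuma–Hoeffding inequality, their sum is $\tilde O(\eta^p\sqrt{nT})$ with overwhelming probability. The truncation changes the conditional means by negligible amounts, and (15) evaluates these means. Both remaining errors are $o(T\eta^p/\log T)$. ∎

### A.4 Proof of Lemma 4.4

For large $T$, we have $T^{-1/2}\le w\le\sigma$. By Lemma 4.2 with $\log^2T$ in place of $\ell$, we may assume that $\|\hat\theta-\theta_m\|_\infty\le\sigma$. Let $L$ apply the invertible map $\theta\mapsto(L_{xy}\theta)_y$ to each run.

The counts $|\mathcal U|$ and $|\mathcal U^\pm|$ are covered by Lemma 4.3 with $p=0$. The diagonal entries of $\mathbf A$ are covered with $p=1$, and its entries for two different factors with $p=2$. All other entries vanish.

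Let $\bar{\mathbf A}$ be the matrix of the corresponding Gaussian sums. In the $qd$ observed coordinates, the Gaussian densities are of order $\sigma^{-qd}$ throughout the relevant boxes. Hence $|\mathcal U|,|\mathcal U^\pm|\ge cT$ and $n_{f,k}\asymp T/K$, and the off-diagonal entries of $\mathbf A$ are $O(T/K^2)$. Bounding row sums also gives
$$
\|\mathbf A-\bar{\mathbf A}\|_{\mathrm{op}}\le\frac{CT}{K\log T}.
$$

For a vector $\mathbf v$ indexed by bins, let $\bar v_f$ be its average over the bins of factor $f$. Comparison with independent uniform bin indices gives
$$
\mathbf v^\top\bar{\mathbf A}\mathbf v\ge cT\Big\{\Big(\sum_f\bar v_f\Big)^2+\frac1{2K}\sum_{f,k}(v_{f,k}-\bar v_f)^2\Big\}.
$$
On the subspace $\mathcal V$ where all $\bar v_f$ are equal, this is at least $cT\|\mathbf v\|_2^2/K$. The same bound then holds for $\mathbf A$. Since every $\phi_t$ lies in $\mathcal V$, the range of $\mathbf A$ is $\mathcal V$.

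Equation (5) reads $\mathbf A\mathbf u=\mathbf b$, where
$$
\mathbf b=\mathbf e_k-(q-1)\bar\phi-\sum_{\mathcal U}W_t^0\phi_t.
$$
The entries of $\mathbf e_k-(q-1)\bar\phi$ sum to $2-q$ within each factor, so $\mathbf b\in\mathcal V$. In the last sum, the diagonal entries of $\mathbf A$ contribute exactly $\mathbf e_k$, and the others contribute $O(1/K)$ per entry. Thus $\|\mathbf b\|_\infty\le C/K$.

Consequently $\|\mathbf u\|_2\le C\sqrt K/T$ and $\|\mathbf u\|_1\le CK/T$. Each row of the system now gives
$$
n_{f,k'}|u_{f,k'}|\le\|\mathbf b\|_\infty+CTK^{-2}\|\mathbf u\|_1\le C/K,
$$
so $\|\mathbf u\|_\infty\le C/T$.

For $q=1$, the last assertion follows from $S_{f,k}\le n_{f,k}$. For $q=2$ and $t\in\mathcal U$, corresponding thresholds of the two runs differ by at most $4\sigma$. Bounded reward densities give $\mathbb E[X_t^2\mid\mathscr G_t]\le C\sigma$. Since $X_t^2\in[0,1]$,
$$
\mathbb E[e^{X_t^2}\mid\mathscr G_t]\le\exp\{2\,\mathbb E[X_t^2\mid\mathscr G_t]\}.
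$$
Hence, with overwhelming probability, $S_{f,k}\le C\sigma n_{f,k}+\log^2T\le C\sigma T/K$. Multiplying by $\lambda\le w/\sigma$ completes the proof. ∎

### A.5 Proof of Lemma 4.5

**Step 1: The perturbation.** Choose $x_0=(s_0,i_0)$ with $\mathbf c^\top G^{-1}e_{x_0}\ne0$, where $e_{x_0}$ is a coordinate vector. Let $r_0\in\mathcal T_{x_0}$ be the unshared threshold from Assumption 4. We consider only successors with $P^\pi(v\mid s_0)>0$. Choose $\rho_0>0$ so that $0$, $1$ and all limiting thresholds of $s_0$ different from $r_0$ are more than $3\rho_0$ away from $r_0$. Take $w_0\le\rho_0/2$.

Let $\psi:\mathbb R\to[0,1]$ be smooth, supported in $[-2,2]$ and equal to one on $[-1,1]$. Define $\mathcal M_{w,\varrho}$ by adding $\varrho\,\psi((r-r_0)/w)$ to the reward distribution function of every action at $s_0$. The original densities are bounded below near $r_0$, so Assumption 1 holds for small $\varepsilon_0$. The Hölder bound follows by scaling.

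For $\|\theta-\theta_m\|_\infty\le w/2$, the perturbed mean score is exactly $h(\theta)+\varrho p_0e_{x_0}$, where
$$
p_0=\frac1m\sum_{y=(v,j):\,L_{x_0y}\theta_m=r_0}P^\pi(v\mid s_0)>0.
$$
By the inverse function theorem, this expression vanishes at a point
$$
\theta'=\theta_m-\varrho p_0G^{-1}e_{x_0}+O(\varrho^2),
$$
which is within $w/2$ of $\theta_m$ when $\varepsilon_0$ is small.

The coordinates of $\theta_m$ are strictly increasing within each state, because they are quantiles of a continuous law. For small $w_0$, the same is true of $\theta'$, and each of its coordinates still has a threshold in $(0,1)$. The relevant distribution functions are then strictly increasing at those coordinates, so $\theta'$ is the perturbed fixed point. Assumptions 2 and 4 persist by continuity. This proves parts 1 and 2.

**Step 2: Information in one round.** Enlarge the observations to include all comparisons $\mathbf 1\{R_{t,s}<L_{xy}\theta^{(t-1)}\}$ with $x=(s,i)$ and $y=(S'_{t,s},j)$. Together with the states, actions and successors, these determine the trajectory. They identify the cell containing the reward in the partition cut out by the current thresholds.

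Call round $t$ *informative* if $|L_{x_0y}\theta^{(t-1)}-r_0|\le2w$ for some $y$ with $L_{x_0y}\theta_m=r_0$.

Suppose that $\|\theta^{(t-1)}-\theta_m\|_\infty\le\rho_0/2$. For a given successor of $s_0$, at most one current threshold is within $2\rho_0$ of $r_0$, and any such threshold is within $\rho_0$. The perturbation changes only the probabilities of its two adjacent cells, by at most $\varrho$ each. Both cells have probability at least $c$. Hence the conditional second moment of the likelihood ratio of the round is at most $1+C\varrho^2$. The ratio equals one unless the round is informative.

**Step 3: The number of informative rounds.** Put $t_0=\lceil T^{1/8}\rceil$. Cover $(t_0,T]$ by the windows $(T_j/2,T_j]$, where $T_j=\lfloor2^{-j}T\rfloor\ge t_0$. Let $w_j=\max\{4w,T_j^{-1/2}\}$.

With overwhelming probability, window $j$ contains at most $Cw_jT_j^{1+a/2}$ informative rounds. If $w_j\le\sqrt{\alpha_{T_j}}$, this follows from Lemma 4.3 with $p=1$, summed over $s$ and $y$. Otherwise it is trivial. Since $w\ge T^{-1/2}$, the total over all windows is at most $\bar N=C_2wT^{1+a/2}$.

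Let $\iota$ be the first $t\ge t_0$ at which $\|\theta^{(t)}-\theta_m\|_\infty>\rho_0/2$, or at which more than $\bar N$ rounds in $(t_0,t+1]$ are informative. This is a stopping time for the enlarged observations. The preceding bound and Lemma 4.2 show that $\mathbb P(\iota<T)$ is negligible.

**Step 4: Change of measure.** Let $\mathbb Q$ use the perturbed rewards in rounds $t_0<t\le\iota$, and the original rewards otherwise. Let $\Lambda$ be its likelihood ratio with respect to $\mathbb P$ on the enlarged observations through time $T$. By Step 2 and the definition of $\iota$,
$$
\mathbb E\Lambda^2\le\exp(C\varrho^2\bar N)=e^{\mathcal J},
$$
which defines $C_1$. The Cauchy–Schwarz inequality gives
$$
|\mathbb Q(E)-\mathbb P(E)|\le\sqrt{(e^{\mathcal J}-1)\mathbb P(E)},\qquad\mathbb Q(\iota<T)\le\sqrt{T\,\mathbb P(\iota<T)}\to0.
$$
The original and perturbed reward laws differ by $O(w)$ in total variation. A coupling therefore gives
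$$
|\mathbb P_{w,\varrho}(E)-\mathbb Q(E)|\le Ct_0w+\mathbb Q(\iota<T)\to0.
$$
This proves (11). ∎

## B Proofs of Technical Lemmas

### B.1 Technical Lemma for Appendix A.2

The proof below replaces the sup norm by an $\ell_p$ norm, as in [3]. For synchronous QTD, a related high-probability bound is proved in [5].

**Lemma B.1.** *The iterates are bounded by a deterministic constant, and $\sup_t\mathbb E\exp(c\|\Delta_t\|^2/\alpha_t)<\infty$ for some $c>0$.*

*Proof.* By the Cauchy–Schwarz inequality, it suffices to treat each run separately. Let $e_t$ be its error.

Boundedness follows as in [7]. Let $B\ge(1+2\alpha_0)/(1-\gamma)$ bound the initial value in sup norm. Within $[-B,B]^d$, a coordinate above $1+\gamma B$ cannot increase, and one below $-\gamma B$ cannot decrease. Each step is at most $2\alpha_0$, so this box is invariant.

Put $\gamma'=(1+\gamma)/2$. If $|e_x|\ge\gamma'\|e\|_\infty$, then (2) gives $\operatorname{sign}(e_x)h_x(\theta_m+e)\ge c\|e\|_\infty$ on the box. For every coordinate, $|h_x(\theta_m+e)|\le C\|e\|_\infty$. Hence, for even $p$,
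$$
\sum_x\nu_se_x^{p-1}h_x(\theta_m+e)\ge\big(c-C(\gamma')^{p-1}\big)\|e\|_\infty^p,
$$
with $c,C$ independent of $p$. Fix $p$ large. The function $V(e)=\|e\|_p^2$ has a Lipschitz gradient and satisfies $\langle\nabla V(e),D_\nu h(\theta_m+e)\rangle\ge cV(e)$.

For a fixed block length $b_0$, (3) and $\mathbb E\omega_t=1$ give
$$
\mathbb E[e_{t+b_0}-e_t\mid\mathscr F_t]=-\alpha_t\{b_0D_\nu h(\theta_m+e_t)+O(\|e_t\|)\}+O_{b_0}(\alpha_t^2).
$$
The first implied constant does not depend on $b_0$. Take $b_0$ large and write $V_t=V(e_t)$. Then
$$
\mathbb E[V_{t+b_0}\mid\mathscr F_t]\le(1-c\alpha_t)V_t+C\alpha_t^2,\qquad|V_{t+b_0}-V_t|^2\le C\alpha_t^2(V_t+\alpha_t^2).
$$
Put $U_t=\exp(c_1V_t/\alpha_t)$, and note that $\alpha_t/\alpha_{t+b_0}=1+o(\alpha_t)$. For small $c_1$ and large $t$, Hoeffding's lemma and the weighted AM–GM inequality give
$$
\mathbb E[U_{t+b_0}\mid\mathscr F_t]\le U_t^{1-c_2\alpha_t}e^{C\alpha_t}\le(1-c_2\alpha_t)U_t+c_2\alpha_te^{C/c_2}
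$$
for some $c_2>0$. The finitely many earlier $U_t$ are bounded, so $\sup_t\mathbb EU_t<\infty$. ∎

### B.2 Technical Lemma for Appendix A.3

Use the parameters (12), and let $\zeta_0$ be an independent standard Gaussian vector in $\mathbb R^{2d}$. Put
$$
\Sigma_r=\eta_0^2I+\int_0^re^{-r'M}\Omega e^{-r'M^\top}dr',\qquad v_r^2=\eta_0^2+\min\{r,1\}.
$$
All eigenvalues of $\Sigma_r$ are of order $v_r^2$.

**Lemma B.2.** *Let $J\ge0$ and $T/3\le u\le u+Jb\le t\le\min\{T,u+2n\}$. Put $\mathbf z_k=\Delta_k/\sqrt{\alpha_t}$ and $r=Jb\alpha_t$. For every $\mathscr F_u$-measurable Borel set $A$,*
$$
\mathbb P(\mathbf z_{u+Jb}+\eta_0\zeta_0\in A\mid\mathscr F_u)=\{1+\tilde O(T^{-\epsilon})\}\,\mathsf N(e^{-rM}\mathbf z_u,\Sigma_r)(A)+\operatorname{negl}.
$$

*Proof.* We use Lindeberg's method and keep the errors multiplicative.

**Step 1: Moments of one block.** Let $u\le k\le t-b$. Put $\varsigma=b\alpha_t$ and $D=\mathbf z_{k+b}-\mathbf z_k$, so that $\|D\|\le Cb\sigma$. Work on $\{\|\mathbf z_k\|\le2\log T\}$, which has overwhelming probability by Lemma 4.2.

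Within the block, the iterates move by $O(b\sigma^2)$. Thus $h$ at either iterate equals $G$ times that run's error at time $k$, up to $\tilde O(b\sigma^2)$. The step sizes equal $\alpha_t\{1+O(n/T)\}$. By (3), state $s$ has $b\nu_s+O(1)$ expected visits. Therefore
$$
\mathbb E[D\mid\mathscr F_k]=-\varsigma M\mathbf z_k+\varsigma\,\tilde O(n/T+1/b+b\sigma).
$$

Because the reward densities are bounded, all scores in the block equal their values at $\theta_m$, except with conditional probability $\tilde O(b\sigma)$. The vectors $(Z_l(\theta_m),\omega_lZ_l(\theta_m))$ are martingale differences, and their sum over the block has conditional covariance $b\Omega+O(1)$. Hence
$$
\mathbb E[DD^\top\mid\mathscr F_k]=\varsigma\Omega+\varsigma\,\tilde O(n/T+1/b+b^2\sigma).
$$
Both remainders are $\tilde O(\varsigma T^{-\epsilon})$.

**Step 2: Comparison with the Gaussian kernel.** Fix $\mathbf y\in\mathbb R^{2d}$. Let $\varphi(r,\mathbf z)$ be the density of $\mathsf N(e^{-rM}\mathbf z,\Sigma_r)$ at $\mathbf y$, with $r$ now a variable. It solves the backward equation
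$$
\partial_r\varphi=-\langle M\mathbf z,\nabla\varphi\rangle+\tfrac12\operatorname{tr}(\Omega\nabla^2\varphi).
$$

Let $r\ge\varsigma$ and $\|\mathbf z\|\le2\log T$, and put $\rho=\|\Sigma_r^{-1/2}(\mathbf y-e^{-rM}\mathbf z)\|$. Consider $r'\in[r-\varsigma,r]$ and $\|\mathbf z'-\mathbf z\|\le Cb\sigma$. Passing from $(r,\mathbf z)$ to $(r',\mathbf z')$ changes the mean by $O(T^{-\epsilon}v_r)$ and the covariance by $O(T^{-\epsilon}v_r^2)$. Differentiating the Gaussian density gives, for $i+j\le3$,
$$
\|\partial_r^i\nabla^j\varphi(r',\mathbf z')\|\le\tilde O(1)\,(1+\rho)^6\,v_r^{-2i-j}\,\varphi(r',\mathbf z').
$$
If $\rho\le\log T$, then $\varphi(r',\mathbf z')\le2\varphi(r,\mathbf z)$ for large $T$. If $\rho>\log T$, the right side of the display is negligible.

Expand $\varphi(r-\varsigma,\mathbf z_k+D)$ about $(r,\mathbf z_k)$ and take conditional expectations. By Step 1 and the backward equation, the terms in $\partial_r\varphi$, $\nabla\varphi$ and $\nabla^2\varphi$ cancel up to a relative error $\tilde O(T^{-\epsilon}\varsigma/v_r^2)$. The remaining terms have relative size $\tilde O((b\sigma/v_r)^3)$, and
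$$
\Big(\frac{b\sigma}{v_r}\Big)^3\le\frac{\varsigma}{v_r^2}\cdot\frac{b^2\sigma}{\eta_0}=O\Big(\frac{T^{-\epsilon}\varsigma}{v_r^2}\Big).
$$
Consequently
$$
\mathbb E[\varphi(r-\varsigma,\mathbf z_{k+b})\mid\mathscr F_k]=\{1+\tilde O(T^{-\epsilon}\varsigma/v_r^2)\}\,\varphi(r,\mathbf z_k)+\operatorname{negl}.
\tag{16}
$$
Since $\varphi$ is polynomially bounded in $T$, the event $\{\|\mathbf z_k\|>2\log T\}$ can be absorbed into the last term. The bounds on both errors do not depend on $\mathbf y$.

**Step 3: Iteration.** Apply (16) successively to the $J$ blocks. Since $\sum_{j=1}^J\varsigma/v_{j\varsigma}^2=O(\log^2T)$,
$$
\mathbb E[\varphi(0,\mathbf z_{u+Jb})\mid\mathscr F_u]=\{1+\tilde O(T^{-\epsilon})\}\,\varphi(J\varsigma,\mathbf z_u)+\operatorname{negl}.
$$
The left side is the conditional density of $\mathbf z_{u+Jb}+\eta_0\zeta_0$ at $\mathbf y$. Integrate over $A\cap\{\|\mathbf y\|\le\log^2T\}$. By Lemma 4.2 and Gaussian tail bounds, both laws give negligible mass to the complement of this ball. ∎
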